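# ON THE HAMILTONIAN IN FREE TIME OPTIMAL CONTROL PROBLEMS: A SHARP MORSE–SARD THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Necessary conditions for free time problems include a law for the Hamiltonian, which for autonomous data says that it is constant. We determine how smooth the data must be for this law to follow from the other first order conditions. Consider mixed constraints whose equality part has full rank, with data Lipschitz in time and $C^1$ in the state and the control. Let $d$ be the number of controls minus the number of equalities. If the data are $C^d$ in the control, then along every weak extremal with bounded control and multipliers, a Hamiltonian that is continuous up to summable jumps obeys the law up to those jumps. Under the Mangasarian–Fromovitz and Weierstrass conditions, $C^{d-1}$ suffices and there are no jumps. The two exponents are sharp, for $d\geq2$ and $d\geq3$ respectively. The proof rests on a Morse–Sard theorem that is uniform in the function. Applications are given to free time problems, the calculus of variations and differential algebraic equations.

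**Keywords:** Optimal control, free time, mixed constraints, Hamiltonian, Morse–Sard theorem.

## 1. INTRODUCTION

We study the Hamiltonian along extremals of the problem

$$(P)\quad\begin{cases}\text{Minimize } l(a,x(a),b,x(b))\\ \text{subject to}\\ \dot x(t)=f(t,x(t),u(t))\quad\text{a.e. }t\in[a,b]\\ h(t,x(t),u(t))=0,\quad g(t,x(t),u(t))\leq0\quad\text{a.e. }t\in[a,b]\\ (a,x(a),b,x(b))\in E.\end{cases}$$

The state $x$ is absolutely continuous with values in $\mathbb R^n$, the control $u$ is measurable with values in $\mathbb R^m$, and $h$ and $g$ have $m_h$ and $m_g$ components. Any constraint on the control alone is included in $h$ and $g$. Put

$$\mathcal L(t,x,u,p,\lambda,\gamma)=\langle p,f\rangle-\langle\lambda,h\rangle-\langle\gamma,g\rangle,\qquad e(t)=\langle p(t),f(t,x(t),u(t))\rangle .$$

De Pinho, Domini and Silva [7] consider strong local minima, with $C^1$ data and a Mangasarian–Fromovitz condition. They show that the multipliers can be chosen so that the Hamiltonian $e$ agrees almost everywhere with an absolutely continuous function $r$ satisfying

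$$\dot r=D_t\mathcal L. \tag{1}$$

We call (1) the *Hamiltonian law*. It links the transversality conditions at the two end times. Among the cases left open in [7] are Lipschitz time dependence and local minima of radius $R$. The time transformation used there meets an obstacle in each case. This leads to a more basic question: when is (1) a consequence of the remaining conditions?

The answer depends on the number of controls. Suppose that the data are Lipschitz in $t$, $C^1$ in $x$ and $C^k$ in $u$, with $k\geq1$. Suppose also that the control and the multipliers are bounded and that $D_uh$ has full rank, and put $d=m-m_h$.

* If $k\geq d$, the adjoint equation and stationarity in $u$ imply the law whenever $e$ is continuous. If $e$ is continuous up to summable jumps, those jumps are the only defect. No maximum condition, convexity or Legendre condition is needed. For $d\geq2$ this fails in the class $C^s$ for every $s<d$.
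* Under the Mangasarian–Fromovitz and Weierstrass conditions, the law holds for every set of multipliers if $k\geq d-1$. For $d\geq3$ this fails in $C^s$ for every $s<d-1$.

When the data are only Lipschitz in $t$, the derivative in (1) is read as a Clarke subdifferential.

These statements have content even in the most classical setting. Every $C^1$ solution of the Euler–Lagrange equation of an autonomous $C^n$ Lagrangian with $n$ degrees of freedom conserves energy. For $C^2$ Lagrangians, conservation holds in the plane and can fail in three dimensions.

Section 2 fixes notation. Sections 3 and 4 discuss the time transformation and earlier work. Section 5 contains the uniform Morse–Sard theorem. The main results, including necessary conditions for (P), are stated in section 6 together with the counterexamples. Section 7 treats differential algebraic equations. The main theorems are proved in section 8, and section 9 concludes.

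## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm and $\mathcal H^k$ for the $k$-dimensional Hausdorff measure. For noninteger $s$, $C^s$ is the usual Hölder class. The limiting normal cone and the limiting and Clarke subdifferentials are $N^L$, $\partial^L$ and $\partial^C$; see [19]. For a Lipschitz function $\psi$ of one variable we set

$$\mathcal D\psi(t)=\Big[\liminf_{s\to t}\frac{\psi(s)-\psi(t)}{s-t},\ \limsup_{s\to t}\frac{\psi(s)-\psi(t)}{s-t}\Big]\subset\partial^C\psi(t).$$

A function $e$ on $[a,b]$ has *summable jumps* if $e=r+j$ almost everywhere, where $r$ is continuous and

$$j(t)=\sum_{t_i\leq t}c_i,\qquad t_i\in(a,b),\qquad\sum_i|c_i|<\infty .$$

We call $r$ the *continuous part* of $e$. Nothing beyond continuity is required of $r$. All continuous functions and all functions of bounded variation have summable jumps.

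For an integer $k\geq1$, our smoothness hypothesis is the following.

**(A$_k$)** The functions $f,h,g$ are locally Lipschitz. Their first derivatives in $x$, and their derivatives in $u$ up to order $k$, exist and are continuous in $(t,x,u)$.

Let $U(t,x)=\{u: h(t,x,u)=0,\ g(t,x,u)\leq0\}$. The *Mangasarian–Fromovitz condition* (MF) holds at a point $(t,x,u)$ with $u\in U(t,x)$ if, at that point,

$$\gamma\geq0,\quad\langle\gamma,g\rangle=0,\quad D_u\big(\langle\lambda,h\rangle+\langle\gamma,g\rangle\big)=0\quad\Longrightarrow\quad(\lambda,\gamma)=0 .$$

Finally, let $\Phi=(\varphi,h,g)$ be a $C^1$ function of $u$ alone, with $\varphi$ scalar. A pair $(u,\nu)$, where $\nu=(1,-\lambda,-\gamma)$, is *stationary* for $\Phi$ if

$$h(u)=0,\quad g(u)\leq0,\quad\gamma\geq0,\quad\langle\gamma,g(u)\rangle=0,\quad D\langle\nu,\Phi\rangle(u)=0 .$$

Its *value* is $\varphi(u)=\langle\nu,\Phi(u)\rangle$.

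## 3. THE TIME TRANSFORMATION

The usual proof of (1) turns $t$ into a state $\tau$ and compares $u$ with reparametrized controls $u\circ\tau^{-1}$. It yields one set of multipliers satisfying (1) and gives no information on the others. If the data are only Lipschitz in $t$, the transformed constraints are nonsmooth in the state. The conditions of [4] are then expressed by normal cones rather than by $\lambda$ and $\gamma$, as [7] points out.

A local minimum of radius $R$ is compared only with controls at distance at most $R$ from it. If $u$ is discontinuous, $u\circ\tau^{-1}$ need not be such a control, and (1) can be false.

To see this, let $L$ be smooth with local minimum points $v_1,v_2$ such that $L(v_1)\neq L(v_2)$. Minimize $x(1)$ subject to $\dot x=L(u)$ and $x(0)=0$. Every measurable control with values in $\{v_1,v_2\}$ is a local minimum of small radius, and $e(t)=-L(u(t))$. This is the familiar failure of Erdmann's second corner condition for weak minima. Some hypothesis on the discontinuities of $e$ is therefore unavoidable. What remains to be decided is whether $e$ can also drift continuously.

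## 4. ON THE REGULARITY OF THE HAMILTONIAN

There are two classical ways to deduce (1) from the other conditions. One differentiates $e$, which requires a differentiable control and is usually justified by a strict Legendre condition. The other is an envelope argument, based on the Weierstrass condition and on full rank of the active constraints; see [13] for that setting.

Under weaker hypotheses, the results known to us use minimality to construct suitable multipliers. This is done in [7, 9] for positively independent mixed constraints and in [5] for discontinuous autonomous Lagrangians. In [17], a Hamiltonian of bounded variation is obtained for data of bounded variation in time.

The role of smoothness appears when $\langle p,f\rangle$ reduces to a function $\varphi(u)$. A stationary control is then a path of critical points of $\varphi$. Whitney [21] constructed a function that is not constant on such a path. Morse [14] proved that the critical values of a $C^m$ function on $\mathbb R^m$ form a null set. Norton [15, 16] refined both results in terms of Hausdorff measure.

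Along a general extremal, however, the function of $u$ changes with time, and only in a Lipschitz manner. Morse's theorem, applied at each instant, does not relate critical values at different instants. Theorem 5.4 below supplies that relation. Its proof combines Yomdin's method of local polynomial approximation [22] with Kurdyka's decomposition of semialgebraic sets [11], which we apply in the space of all polynomials. It also uses the tangency of Lipschitz curves to strata, as in the chain rules of [6].

## 5. AUXILIARY RESULTS

We use three standard facts on semialgebraic sets [10]. Their projections are semialgebraic. A semialgebraic surjection has a semialgebraic section. The domain of a semialgebraic map is a finite union of $C^1$ manifolds on each of which the map is $C^1$. We also need the following known theorems.

**Theorem 5.1** (Kurdyka [11]) *For each $N$ there is a constant $\kappa$ with the following property. Every bounded semialgebraic subset of $\mathbb R^N$ is a finite union of sets, in each of which any two points $y,\hat y$ are joined by a curve of length at most $\kappa|y-\hat y|$.*

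**Theorem 5.2** (Robinson [18]) *Assume (A$_1$), and let (MF) hold on a compact set of feasible points. Then there is a constant $C$ such that, on a neighbourhood of that set,*
$$\operatorname{dist}(u,U(t,x))\leq C\big(|h(t,x,u)|+|g^+(t,x,u)|\big).$$

**Theorem 5.3** (Clarke [3, Theorem 3.1.1]; see also [12, Theorem 3.1]) *Let $F(s,X)$ be a measurable multifunction such that $F(s,\cdot)$ has closed graph $G(s)$. Let $\ell$ be locally Lipschitz, let $S$ be closed, and let $\varepsilon,\rho,C>0$. Suppose that $\bar X$ minimizes $\ell(X(a),X(b))$ among the trajectories of $F$ with endpoints in $S$, $|X-\bar X|\leq\varepsilon$ and $|\dot X-\dot{\bar X}|\leq\rho$. Suppose also that*
$$\operatorname{dist}(V,F(s,X'))\leq C|X-X'|$$
*whenever $X,X'$ are within $\varepsilon$ of $\bar X(s)$, $V\in F(s,X)$ and $|V-\dot{\bar X}(s)|\leq\rho$.*

*Then there are $\lambda_0\geq0$ and an absolutely continuous $P$, not both zero, such that*
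$$\dot P\in\operatorname{co}\{\omega:(\omega,P)\in N^L_{G(s)}(\bar X,\dot{\bar X})\}\ \text{ a.e.},\qquad(P(a),-P(b))\in\lambda_0\partial^L\ell+N^L_S .$$
*Moreover, for almost every $s$, $\langle P,V-\dot{\bar X}\rangle\leq0$ for all $V\in F(s,\bar X)$ with $|V-\dot{\bar X}|<\rho$.*

The next result is our main tool. When $\mathcal F$ consists of one scalar function and $k=m$, it reduces to Morse's theorem. The essential point is that the right side of (2) involves no derivatives.

**Theorem 5.4** *Let $k\geq1$. Let $K$ be a compact subset of the interior of a closed ball $\Omega\subset\mathbb R^m$, with $\mathcal H^k(K)<\infty$. Let $\mathcal F$ be a compact subset of $C^k(\Omega;\mathbb R^{1+m_h+m_g})$ and let $M\geq1$. Denote by $Z$ the set of triples $(\Phi,u,\nu)$ such that $\Phi\in\mathcal F$, $u\in K$, $|\nu|\leq M$ and $(u,\nu)$ is stationary for $\Phi$.*

*For every $\varepsilon>0$ there are finitely many sets $Z_i$ covering $Z$, and numbers $\eta_i\geq0$ with $\sum\eta_i\leq\varepsilon$, such that any two triples $(\Phi,u,\nu)$, $(\hat\Phi,\hat u,\hat\nu)$ in $Z_i$ satisfy*

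$$\big|\hat\varphi(\hat u)-\varphi(u)-\langle\nu,\hat\Phi(u)-\Phi(u)\rangle\big|\leq\varepsilon\|\hat\Phi-\Phi\|_\infty+\eta_i. \tag{2}$$

**Proof.** *Step 1: polynomials.* Let $\mathcal P$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^{1+m_h+m_g}$ of degree at most $k$, normed by the supremum on the unit ball. Fix $B,\varepsilon'>0$. Let $Z^*$ be the set of $(P,v,\nu)$ with $P\in\mathcal P$, $\|P\|\leq B$, $|v|\leq1$, $|\nu|\leq M$ and $(v,\nu)$ stationary for $P$. We claim that $Z^*$ is a finite union of sets in each of which the values $c,\hat c$ of any two triples satisfy

$$\big|\hat c-c-\langle\nu,(\hat P-P)(v)\rangle\big|\leq\varepsilon'\|\hat P-P\|. \tag{3}$$

Write $\ell_{v,\nu}(P)=\langle\nu,P(v)\rangle$. This linear form has norm at most $M$. Given $\theta>0$, cover the range of $(v,\nu)$ by finitely many boxes $Q$, on each of which these forms differ by at most $\theta$ in norm. Let $\Sigma_Q$ be the set of pairs $(P,c)$ such that $c$ is the value of some $(P,v,\nu)\in Z^*$ with $(v,\nu)\in Q$. It is bounded and semialgebraic.

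Choose such a pair $(v,\nu)$ as a semialgebraic function on $\Sigma_Q$. Split $\Sigma_Q$ into finitely many $C^1$ manifolds on which this function is $C^1$. On each of them, differentiating $c=\langle\nu,P(v)\rangle$ gives

$$dc=\ell_{v,\nu}(dP)+D\langle\nu,P\rangle(v)\,dv+\langle d\nu,P(v)\rangle .$$

The second term vanishes by stationarity. The third vanishes as well: the first component of $\nu$ is constant, the components of $P(v)$ belonging to equalities and active inequalities are zero, and the multiplier of an inactive inequality is zero nearby. Hence $dc=\ell_{v,\nu}(dP)$ on each manifold.

At almost every parameter value, a Lipschitz curve in $\Sigma_Q$ is differentiable and the parameter is not isolated in the preimage of the manifold containing the point. The velocity is then tangent to that manifold. So if $\ell$ is any one of the forms associated with $Q$, we have $|\dot c-\ell(\dot P)|\leq\theta\|\dot P\|$ almost everywhere on the curve.

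Apply Theorem 5.1 to $\Sigma_Q$. For two points in the same piece, put $\Delta=|\hat c-c-\ell(\hat P-P)|$. Integration along the connecting curve gives

$$\Delta\leq\theta\kappa\big(\|\hat P-P\|+|\hat c-c|\big)\leq\theta\kappa\big((1+M)\|\hat P-P\|+\Delta\big).$$

Here $\kappa$ depends only on $\mathcal P$, and not on $\theta$. For small $\theta$ this implies (3). Grouping the triples by box and by piece proves the claim. Let $N$ be the number of sets obtained.

*Step 2: approximation.* Since $K$ is compact and $\mathcal H^k(K)<\infty$, for every small $\rho$ we can cover $K$ by finitely many balls in $\Omega$, with centres $u_l$ and radii $0<\rho_l\leq\rho$, so that $\sum\rho_l^k\leq C_K$. The constant $C_K$ does not depend on $\rho$. Put $\Phi_l(v)=\Phi(u_l+\rho_lv)$ for $|v|\leq1$.

Let $\Pi$ be a linear projection of the continuous maps on the unit ball onto $\mathcal P$, for example a Lagrange interpolation. For some constant $A$ it satisfies $\|\Pi\Psi\|_{C^1}\leq A\|\Psi\|_\infty$. Since $\Pi$ fixes Taylor polynomials of degree $k$, and the $k$-th derivatives of the members of $\mathcal F$ are equicontinuous,

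$$\|\Phi_l-\Pi\Phi_l\|_\infty+\|D(\Phi_l-\Pi\Phi_l)\|_\infty\leq\delta_l:=\omega(\rho)\rho_l^k .$$

Here $\omega(\rho)\to0$ as $\rho\to0$, uniformly in $\Phi$ and $l$.

Let $(\Phi,u,\nu)\in Z$ with $u=u_l+\rho_lv$ and $|v|\leq1$. Define $P$ by adding to $\Pi\Phi_l$ the first order Taylor polynomial of $\Phi_l-\Pi\Phi_l$ at $v$. Then

$$P(v)=\Phi(u),\qquad DP(v)=\rho_lD\Phi(u),\qquad\|P-\Pi\Phi_l\|\leq2\delta_l .$$

Thus $(v,\nu)$ is stationary for $P$, with value $\varphi(u)$. Take $B=1+\max_{\mathcal F}\|\Phi\|_\infty$ and $\varepsilon'=\varepsilon/A$ in Step 1. For small $\rho$ we have $(P,v,\nu)\in Z^*$.

Group the triples of $Z$ by the index $l$ and by the set of Step 1 that contains $(P,v,\nu)$. Two triples in the same group satisfy

$$\|\hat P-P\|\leq A\|\hat\Phi-\Phi\|_\infty+4\delta_l,\qquad|\hat P(v)-\hat\Phi(u)|\leq3\delta_l .$$

So (3) gives (2), with error $(4\varepsilon'+3M)\delta_l$. The errors add up to at most $N(4\varepsilon'+3M)C_K\,\omega(\rho)$. Since $N$ does not depend on $\rho$, this is at most $\varepsilon$ for small $\rho$. ∎

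We now apply the theorem to a Lipschitz path of functions. No measurability is required of $T$, $u$ or $\nu$.

**Proposition 5.5** *Let $\Phi=(\varphi,h,g)$ be locally Lipschitz on $[a,b]\times\mathbb R^m$, with jointly continuous derivatives in $u$ up to order $k\geq1$. Let $\Gamma$ be a compact set on which $h=0$ and $g\leq0$. Assume one of the following:*

*(α) the projection of $\Gamma$ on $\mathbb R^m$ has finite $\mathcal H^k$ measure;*

*(β) $D_uh$ has rank $m_h$ on $\Gamma$ and $k\geq m-m_h$.*

*For $t$ in a set $T\subset[a,b]$, let $(u(t),\nu(t))$ be stationary for $\Phi(t,\cdot)$, with $(t,u(t))\in\Gamma$ and $\nu$ bounded. Put*
$$e(t)=\varphi(t,u(t)),\qquad\psi_t(s)=\langle\nu(t),\Phi(s,u(t))\rangle .$$

*(i) For every $\varepsilon>0$, the set $T$ is a finite union of sets $A_i$ such that, with $\eta_i\geq 0$ and $\sum\eta_i\leq\varepsilon$,*
$$\big|e(s)-e(t)-(\psi_t(s)-\psi_t(t))\big|\leq\varepsilon|s-t|+\eta_i\quad\text{for }s,t\in A_i. \tag{4}$$

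*(ii) If $e$ agrees on $T$ with a function $\tilde e$ that is differentiable almost everywhere on $[a,b]$, then $\tilde e'(t)\in\mathcal D\psi_t(t)$ for almost every $t\in T$.*

**Proof.** (i) The map $t\mapsto\Phi(t,\cdot)$ is continuous into $C^k(\Omega)$ and Lipschitz for $\|\cdot\|_\infty$, for every closed ball $\Omega$. Under (α), the assertion therefore follows from Theorem 5.4.

Assume (β). Near a point of $\Gamma$, split the coordinates as $u=(v,w)$ so that $h=0$ is equivalent to $w=W(t,v)$. By the implicit function theorem, $W$ is Lipschitz and has jointly continuous derivatives in $v$ up to order $k$. Put

$$\tilde\Phi(t,v)=(\varphi,g)(t,v,W(t,v)),\qquad\tilde\nu=(1,-\gamma).$$

Then $\langle\tilde\nu,\tilde\Phi(s,v)\rangle=\langle\nu,\Phi(s,v,W(s,v))\rangle$. In particular $(v(t),\tilde\nu(t))$ is stationary for $\tilde\Phi(t,\cdot)$, with value $e(t)$. Since $D_u\langle\nu(t),\Phi\rangle$ vanishes at $(t,u(t))$, we also have, uniformly in $t$,

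$$\langle\tilde\nu(t),\tilde\Phi(s,v(t))\rangle=\psi_t(s)+o(|s-t|).$$

Cover $\Gamma$ by finitely many compact subsets of such charts. Take their time intervals so short that the last error is at most $\varepsilon|s-t|/2$. In each chart $v$ has dimension $m-m_h\leq k$; if that dimension is zero, add one dummy variable. Hence Theorem 5.4 applies to $\tilde\Phi$ in each chart. Using it with a sufficiently small tolerance and collecting the sets gives (4).

(ii) Let $\delta>0$ and let $I\subset[a,b]$ be an interval. Let $B$ be the set of $t\in T\cap I$ such that

$$\tilde e(s)-\tilde e(t)-(\psi_t(s)-\psi_t(t))\geq2\delta(s-t)\quad\text{for all }s\in I,\ s>t .$$

Countably many sets of this form cover the points where $\tilde e'(t)>\max\mathcal D\psi_t(t)$. Apply (i) with $\varepsilon\leq\delta$. Two points $t<s$ of $B\cap A_i$ satisfy $\delta(s-t)\leq\eta_i$. So the outer measure of $B$ is at most $\varepsilon/\delta$, and $B$ is null. The points where $\tilde e'(t)<\min\mathcal D\psi_t(t)$ are treated in the same way. ∎

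**Lemma 5.6** *Let $e=r+j$ on a set $T$ of full measure in $[a,b]$, with $r$ and $j$ as in section 2. Suppose there is a constant $C$ with the following property. For every $\varepsilon>0$, the set $T$ is a finite union of sets $A_i$ such that*
$$|e(s)-e(t)|\leq C|s-t|+\eta_i\quad\text{for }s,t\in A_i,\qquad\eta_i\geq0,\quad\sum\eta_i\leq\varepsilon .$$
*Then $r$ is Lipschitz with constant $C$.*

**Proof.** Let $J$ be the measure with mass $|c_i|$ at each jump point $t_i$. For $s<t$ in $A_i$,

$$|r(t)-r(s)|\leq C(t-s)+J([s,t])+\eta_i .$$

This inequality passes to the closures $\bar A_i$, which cover $[a,b]$.

Fix $s<t$ and put $s_0=s$. If $s_l<t$, some $\bar A_{i_l}$ contains points of $(s_l,t]$ arbitrarily close to $s_l$, and hence contains $s_l$. Put $s_{l+1}=\max(\bar A_{i_l}\cap[s,t])$. No index can be used twice, so the procedure reaches $t$. Adding the inequalities and letting $\varepsilon\to0$, we obtain

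$$|r(t)-r(s)|\leq C(t-s)+2J([s,t]).$$

Now remove finitely many atoms of $J$ from $[s,t]$, leaving mass less than $\delta$. Apply the last inequality on compact subintervals of the remaining intervals, and use the continuity of $r$. This gives $|r(t)-r(s)|\leq C(t-s)+2\delta$, where $\delta>0$ is arbitrary. ∎

## 6. PROBLEMS WITH MIXED CONSTRAINTS

A **weak extremal** on $[a,b]$ consists of absolutely continuous functions $x,p$ and essentially bounded measurable functions $u,\lambda,\gamma$ such that, almost everywhere,

$$\begin{gathered}\dot x=f,\qquad h=0,\qquad g\leq0,\qquad\gamma\geq0,\qquad\langle\gamma,g\rangle=0,\\ -\dot p=D_x\mathcal L,\qquad D_u\mathcal L=0 .\end{gathered}\tag{5}$$

The functions $x$ and $p$ are then Lipschitz.

Let $\Gamma$ be the support of the image of Lebesgue measure under $t\mapsto(t,u(t))$. This compact set contains $(t,u(t))$ for almost every $t$. Its projection $K$ on $\mathbb R^m$ is the essential range of $u$. A condition holds *along* $\Gamma$ if it holds at $(t,x(t),v)$ for all $(t,v)\in\Gamma$.

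For a constant $R\in(0,\infty]$, the Weierstrass condition of radius $R$ is

**(W$_R$)** For almost every $t$, $\langle p(t),f(t,x(t),v)\rangle\leq e(t)$ for all $v\in U(t,x(t))$ with $|v-u(t)|<R$.

**Theorem 6.1** *Assume (A$_k$). Consider a weak extremal whose Hamiltonian $e$ has summable jumps. Suppose that one of the following holds:*

*(a) $k\geq m$ or, more generally, $\mathcal H^k(K)<\infty$;*

*(b) $D_uh$ has rank $m_h$ along $\Gamma$, and $k\geq m-m_h$;*

*(c) (MF) holds along $\Gamma$, (W$_R$) holds for some $R>0$, and $k\geq m-m_h-1$.*

*Then the continuous part $r$ of $e$ is Lipschitz and*

$$\dot r(t)\in\partial_t^C\mathcal L(t,x(t),u(t),p(t),\lambda(t),\gamma(t))\quad\text{a.e.} \tag{6}$$

*Furthermore, for any weak extremal satisfying (MF) along $\Gamma$ and (W$_\infty$), the function $e$ agrees almost everywhere with a Lipschitz function. In that case the hypothesis on jumps is automatic.*

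The hypothesis on jumps also holds whenever $u$ is piecewise continuous or of bounded variation. For autonomous data, (6) says that $r$ is constant. Case (a) involves no constraint qualification. In all three cases (6) holds for the given multipliers, which need not be unique or continuous.

We return to (P). Let $([\bar a,\bar b],\bar x,\bar u)$ be admissible, with $\bar a<\bar b$ and $\bar u$ bounded. Extend $\bar x$ to $\mathbb R$ by its end values, and define $\Gamma$ from $\bar u$ as above. We impose the following hypotheses.

**(H1)** The function $l$ is locally Lipschitz, $E$ is closed, and (A$_k$) holds with $k=\max\{1,m-m_h-1\}$.

**(H2)** Either $R<\infty$ and $\bar u$ has one-sided limits at $\bar a$ and $\bar b$, by which it is extended to $\mathbb R$; or $R=\infty$ and the sets $U(t,x)$ are uniformly bounded near the graph of $\bar x$ over $[\bar a,\bar b]$.

**(H3)** (MF) holds at $(t,\bar x(t),v)$ whenever $v\in U(t,\bar x(t))$ and $|v-v_0|\leq R$ for some $(t,v_0)\in\Gamma$.

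The process is a **local minimum of radius $R$** if, for some $\varepsilon>0$, it minimizes the cost among admissible processes satisfying

$$|a-\bar a|\leq\varepsilon,\quad|b-\bar b|\leq\varepsilon,\quad|x-\bar x|\leq\varepsilon,\quad|u-\bar u|\leq R\quad\text{a.e. on }[a,b].$$

For $R=\infty$ the last requirement is omitted, and we have a strong local minimum.

**Theorem 6.2** *Let $([\bar a,\bar b],\bar x,\bar u)$ be a local minimum of radius $R$ for (P), and assume (H1)–(H3). Then there are $\lambda_0\geq0$ and functions $p,\lambda,\gamma$ such that:*

*(i) $(\lambda_0,p(t))\neq0$ for all $t$;*

*(ii) $(\bar x,p,\bar u,\lambda,\gamma)$ is a weak extremal;*

*(iii) (W$_R$) holds;*

*(iv) if $e$ has summable jumps, its continuous part $r$ is Lipschitz and satisfies (6); when $R=\infty$ this is always the case, and $e=r$ almost everywhere;*

*(v) the essential one-sided limits of $e$ at $\bar a$ and $\bar b$ exist, and*
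$$\big(-e(\bar a+),\,p(\bar a),\,e(\bar b-),\,-p(\bar b)\big)\in\big(\lambda_0\partial^Ll+N_E^L\big)(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b)).$$

For $R=\infty$ this gives the conditions of [7, Theorem 6.1], with explicit multipliers, under Lipschitz time dependence. In exchange we ask for more smoothness in $u$ when $m-m_h\geq3$, and we do not allow an additional abstract control set. Both theorems are proved in section 8.

### 6.1. Problems in the Calculus of Variations

**Corollary 6.3** *Let $L(t,x,v)$ be $C^1$ on $\mathbb R\times\mathbb R^n\times\mathbb R^n$, with jointly continuous derivatives in $v$ up to order $k\geq1$. Let $x\in C^1([a,b];\mathbb R^n)$ satisfy $\frac{d}{dt}D_vL=D_xL$ in the sense of distributions. If $k\geq n$, or if $\dot x$ is Hölder continuous with exponent $1/k$, then the du Bois-Reymond equation holds:*
$$\frac d{dt}\big(\langle\dot x,D_vL\rangle-L\big)=-D_tL .$$

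**Proof.** Take $f=(u,L(t,x,u))$, $u=\dot x$ and $p=(D_vL,-1)$. This gives a weak extremal with continuous Hamiltonian. The image of an interval under a map of Hölder exponent $1/k$ has finite $\mathcal H^k$ measure. So Theorem 6.1(a) applies in both cases. ∎

### 6.2. On the Sharpness of the Hypotheses

We use the following form of the examples of Whitney and Norton [21, 16].

**Lemma 6.4** *Let $N$ be an integer and let $1<s<1/\alpha<N$, with $s$ not an integer. Let $c:[0,1]\to\mathbb R$ be Hölder continuous with exponent $\alpha s$. Then there are an arc $\sigma:[0,1]\to\mathbb R^N$ of Hölder exponent $\alpha$ and a function $\varphi\in C^s(\mathbb R^N)$ such that*
$$\varphi(\sigma(t))=c(t),\qquad D\varphi(\sigma(t))=0 .$$
*If $c$ is constant near $t$, then $\varphi$ is constant near $\sigma(t)$.*

**Proof.** Since $1<1/\alpha<N$, Assouad's construction [1] gives an arc in $\mathbb R^N$ with
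$$C^{-1}|t-t'|^\alpha\leq|\sigma(t)-\sigma(t')|\leq C|t-t'|^\alpha .$$
Hence $|c(t)-c(t')|\leq C'|\sigma(t)-\sigma(t')|^s$. So $c\circ\sigma^{-1}$, with all derivatives prescribed to be zero, is a Whitney jet of class $C^s$ on the arc. Let $\varphi$ be its Whitney extension [20, Chapter VI]. Near the arc, the values of this extension are convex combinations of values at nearby points of the arc. This proves the last assertion. ∎

**Example 1: cases (a) and (b) are sharp.** Take $c(t)=t$, $L(v)=-\varphi(v)$ and $\dot x=\sigma$. Then $x$ is a $C^1$ solution of the Euler–Lagrange equation of an autonomous Lagrangian, and its energy is $e(t)=t$.

Here $m=N\geq2$, and $s$ can be arbitrarily close to $m$. Equality constraints can be added by introducing further controls that are required to vanish. Taking $N=k+1$ and $k<s<1/\alpha<k+1$ shows that the Hölder exponent $1/k$ in Corollary 6.3 cannot be lowered either.

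Now let $c$ instead be the staircase function of a self-similar Cantor set of dimension $\alpha s<1$. For almost every $t$, the function $\varphi$ is constant on a ball of radius $R(t)>0$ about $\sigma(t)$. So $x$ is a local minimum of variable radius $R(\cdot)$, in the sense of [4]. Its control is continuous, and its Hamiltonian is a Cantor staircase.

**Example 2: case (c) is sharp.** Take $c(t)=t$ and controls $(v,w)\in\mathbb R^N\times\mathbb R$, so that $m=N+1\geq3$. On $[0,1]$, with free end states, consider

$$\begin{cases}\text{Minimize } y(0)-y(1)-x(1)\\ \text{subject to}\quad\dot x=1,\quad\dot y=w,\\ w\leq0,\qquad w+x-\varphi(v)\leq0 .\end{cases}$$

The data are autonomous and of class $C^s$, with $s$ arbitrarily close to $m-1$. Both constraints have derivative $1$ in $w$, so (MF) holds everywhere.

Consider the process $x=t$, $y=0$, $v=\sigma(t)$, $w=0$. The conditions (5) and the transversality conditions read

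$$p_y=\lambda_0,\quad\gamma_1+\gamma_2=\lambda_0,\quad\gamma\geq0,\quad\dot p_x=\gamma_2,\quad p_x(0)=0,\quad p_x(1)=\lambda_0 .$$

Up to scaling, the only nontrivial solution is $\lambda_0=1$, $\gamma=(0,1)$, $p=(t,1)$. It satisfies (W$_\infty$), and yet $e(t)=t$.

The process is not optimal. For small $\delta>0$, the choice $x=t+\delta$, $v=\sigma(\min\{t+\delta,1\})$, $w=-(t+\delta-1)^+$ lowers the cost by $\delta-\delta^2/2$. Thus the Hamiltonian law excludes a process that satisfies all the other conditions of the maximum principle.

Combined with Theorem 6.1(c), this settles the case of $C^1$ data under (MF). The law follows from the other conditions for all such problems exactly when $m-m_h\leq2$.

**Example 3: integrable multipliers are not enough.** Let $c$ be the ternary Cantor function, with value $c_l$ on the gap $I_l$. Choose smooth $\beta_l\geq0$, positive exactly on $I_l$, and so small that

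$$\beta=\sum_l\beta_l\qquad\text{and}\qquad h(u)=\sum_l\beta_l(u_1)(u_2-c_l)$$

are $C^\infty$. Let $\vartheta$ be the inverse of the map $s\mapsto\int_0^s\beta\big/\int_0^1\beta$. Then $\vartheta(t)$ lies in a gap for almost every $t$. Take

$$f=u_2,\qquad p=1,\qquad u=(\vartheta,c\circ\vartheta),\qquad\lambda=1/(\beta\circ\vartheta).$$

The conditions (5) hold, $u$ is continuous, and $\int_0^1\lambda=1/\int_0^1\beta$ is finite. But $e=c\circ\vartheta$ is not constant.

## 7. PROBLEMS WITH DIFFERENTIAL ALGEBRAIC EQUATIONS

Consider the system

$$\dot x=f(t,x,w),\qquad0=h(t,x,w), \tag{7}$$

where $w=(z,u)\in\mathbb R^m$ comprises the algebraic variables and the controls. For problems of index one without convexity, the Weierstrass condition can fail, and only a weak maximum principle is available in general [8]. If $D_zh$ is invertible along $\Gamma$, Theorem 6.1(b) applies to weak extremals of (7), and $m-m_h$ is just the number of true controls.

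For higher index, one differentiates the algebraic equation to find hidden constraints. The resulting equations form the *derivative array* [2]. This calculation presupposes that $w$ can be differentiated, whereas in control problems $w$ is only measurable. The next result justifies it without any assumption on rank or index.

**Theorem 7.1** *Let $x$ be absolutely continuous and $w$ bounded and measurable, and let (7) hold almost everywhere.*

*(a) If the data are $C^1$ and satisfy (A$_m$), then*
$$D_th+D_xh\,f\in\operatorname{range}D_wh\quad\text{at }(t,x(t),w(t))\text{ for almost every }t .$$
*For $m\geq2$ this can fail with data of class $C^s$, for any $s<m$.*

*(b) If the data are $C^\infty$, then for almost every $t_0$ there is a smooth curve, equal to $(x(t_0),w(t_0))$ at $t_0$, that satisfies (7) to infinite order at $t_0$. In particular, the derivative array equations of every order are solvable at $(t_0,x(t_0),w(t_0))$.*

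**Proof.** (a) Let $T$ be the set of times at which (7) holds and the assertion fails. For $t\in T$ choose a unit vector $\lambda(t)$ orthogonal to the range of $D_wh$, but not to $D_th+D_xh\,f$. Apply Proposition 5.5(ii), case (α), with $\Phi(t,w)=(0,h(t,x(t),w))$ and $\tilde e=0$. It gives $\langle\lambda,D_th+D_xh\,f\rangle=0$ almost everywhere on $T$. So $T$ is null.

For the counterexample, take $c(t)=t$ in Lemma 6.4, $h=\varphi(w)-t$ and $w=\sigma$.

(b) Put $y(t)=(t,x(t))$ and $V=(1,f)$. It suffices to show that every set $A$ of positive measure contains a set of positive measure on which the assertion holds.

Among the smooth embedded submanifolds that contain $(y(t),w(t))$ for $t$ in a subset of $A$ of positive measure, choose one of least dimension $q$. After shrinking $A$, we may work in a single chart $\xi\mapsto(Y(\xi),W(\xi))$, $\xi\in\mathbb R^q$, and write $(y(t),w(t))=(Y,W)(\xi(t))$ with $\xi$ bounded on $A$.

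Suppose that a smooth function $\chi$ vanishes at $\xi(t)$ for $t$ in a subset of $A$. The set $\{\chi=0,\ D\chi\neq0\}$ is a manifold of dimension $q-1$, or is empty. By the choice of $q$, it follows that $D\chi(\xi(t))=0$ for almost all these $t$. Repeating the argument for the derivatives of $\chi$, we see that $\chi$ vanishes to infinite order at $\xi(t)$ for almost all these $t$.

The argument of (a), applied to $\Phi(t,\xi)=(0,Y(\xi)-y(t))$, shows that $V=\dot y$ lies in the range of $DY(\xi(t))$ for almost every $t\in A$. Shrink $A$ again, so that $DY(\xi(t))$ has a fixed rank and a fixed minor of that order is nonzero. On the open set where this minor is nonzero, solve the corresponding rows of $DY\,X=V$, using only the corresponding columns. This defines a smooth vector field $X$.

Both $DY\,X-V$ and $h\circ(Y,W)$ vanish at $\xi(t)$ for almost every $t\in A$. So they vanish to infinite order at $\xi(t_0)$ for almost every $t_0\in A$. Take the integral curve of $X$ through such a point at time $t_0$, and map it by $(Y,W)$. Its first component equals $t$ to infinite order at $t_0$. The remaining components form the required curve. ∎

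## 8. PROOFS OF THEOREMS 6.1 AND 6.2

### 8.1. Proof of Theorem 6.1

Put

$$\Phi(t,v)=\big(\langle p(t),f(t,x(t),v)\rangle,\ h(t,x(t),v),\ g(t,x(t),v)\big),\qquad\nu=(1,-\lambda,-\gamma),$$

and denote the first component of $\Phi$ by $\varphi$. The map $\Phi$ has the regularity required in Proposition 5.5.

Let $T\subset(a,b)$ be a set of full measure on which $x$ and $p$ are differentiable, (5) holds and $(t,u(t))\in\Gamma$. We also require that $e=r+j$ and (W$_R$) hold on $T$, whenever these are assumed. For $t\in T$, the pair $(u(t),\nu(t))$ is stationary for $\Phi(t,\cdot)$, with value $e(t)$.

By (5), $\langle D_x\mathcal L,\dot x\rangle+\langle\dot p,f\rangle=0$ on $T$. Since the derivatives in $x$ are jointly continuous, it follows that

$$\psi_t(s)=\mathcal L(s,x(t),u(t),p(t),\lambda(t),\gamma(t))+o(|s-t|).$$

Hence $\mathcal D\psi_t(t)\subset\partial^C_t\mathcal L$. It is therefore enough to prove that $r$ is Lipschitz and that

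$$\dot r(t)\in\mathcal D\psi_t(t)\quad\text{a.e.} \tag{8}$$

*Cases (a) and (b).* Proposition 5.5 applies, through (α) and (β) respectively. The functions $\psi_t$ have a common Lipschitz constant. So (4) and Lemma 5.6 show that $r$ is Lipschitz. The jump function $j$ has derivative zero almost everywhere. Proposition 5.5(ii), with $\tilde e=r+j$, now gives (8).

*Case (c).* By Theorem 5.2 there are $\delta,C>0$ with the following property. For $s,t\in T$ with $|s-t|\leq\delta$, there is $v_{s,t}\in U(s,x(s))$ such that

$$|v_{s,t}-u(t)|\leq C|s-t| .$$

We may assume $C\delta<R/2$. If also $|u(s)-u(t)|<R/2$, then (W$_R$) at time $s$ gives

$$e(s)\geq\varphi(s,v_{s,t})\geq e(t)-C'|s-t|. \tag{9}$$

The same holds with $s$ and $t$ interchanged. For $R=\infty$ this shows that $e$ is Lipschitz on $T$, which proves the last assertion of the theorem.

In general, split $T$ into finitely many measurable sets $A_i$, on each of which $t$ varies by at most $\delta$ and $u$ by less than $R/2$. By (9), Lemma 5.6 applies with $\eta_i=0$. So $r$ is Lipschitz, and $\tilde e=r+j$ has derivative $\dot r$ almost everywhere. We verify (8) separately at two kinds of times.

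First suppose that no inequality is active at $t$, so that $\gamma(t)=0$. For $s$ in the same set $A_i$ as $t$, the first inequality in (9) and stationarity give

$$e(s)\geq\langle\nu(t),\Phi(s,v_{s,t})\rangle=\psi_t(s)+o(|s-t|),$$

while $e(t)=\psi_t(t)$. Almost every such $t$ is a density point of its set $A_i$, so $s$ can approach $t$ from either side. Approach from the right gives $\dot r(t)\geq\min\mathcal D\psi_t(t)$. Approach from the left gives $\dot r(t)\leq\max\mathcal D\psi_t(t)$.

Next fix an index $l$, and let $T_l\subset T$ and $\Gamma_l\subset\Gamma$ be the subsets where $g_l$ is active. By (MF), $D_u(h,g_l)$ has rank $m_h+1$ on the compact set $\Gamma_l$. Indeed, in a linear relation among its rows, we may take the coefficient of $D_ug_l$ to be nonnegative.

Regard $g_l$ as one more equality constraint. For $t\in T_l$ this changes neither stationarity nor $\psi_t$. Since $k\geq m-(m_h+1)$, Proposition 5.5(ii) applies through (β) and gives (8) almost everywhere on $T_l$. Every $t\in T$ is of one of the two kinds, so the proof is complete. ∎

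### 8.2. Proof of Theorem 6.2

We transform time only near the endpoints, which yields (v). The law in the interior then comes from Theorem 6.1.

Fix finite radii $0<R''<R'<R$ and a small $\delta>0$. If $R=\infty$, take $R''$ larger than twice the bound in (H2). If $R<\infty$, take $\delta$ so small that $\bar u$ oscillates by at most $R-R'$ on each of $(-\infty,\bar a+2\delta]$ and $[\bar b-2\delta,\infty)$.

Choose smooth monotone functions $\theta_0,\theta_1:[\bar a,\bar b]\to[0,1]$ such that

$$\theta_0(\bar a)=1,\quad\theta_0=0\text{ on }[\bar a+\delta,\bar b],\qquad\theta_1(\bar b)=1,\quad\theta_1=0\text{ on }[\bar a,\bar b-\delta].$$

For $z\in\mathbb R^2$ put $\tau(s,z)=s+z_0\theta_0(s)+z_1\theta_1(s)$. On $[\bar a,\bar b]$ consider the differential inclusion with state $(z,y,\zeta)$ and

$$F(s,z,y,\zeta)=\big\{\big(0,\ D_s\tau\,f(\tau,y,v),\ Nv\big):\ v\in U(\tau,y)\big\}.$$

The cost $l$ and the constraint $E$ are imposed on $(\bar a+z_0(\bar a),y(\bar a),\bar b+z_1(\bar b),y(\bar b))$. The reference trajectory has $z=0$, $y=\bar x$ and $v=\bar u$. Take the constant $N$ so large that, at the reference state, every feasible $v$ with $|v-\bar u(s)|<R''$ gives a velocity at distance less than $NR'$ from the reference velocity.

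Consider a trajectory uniformly close to the reference one, with velocities within $NR'$ of it. Its control satisfies $|v-\bar u|\leq R'$. For small $z$, the map $\tau(\cdot,z)$ is a diffeomorphism onto $[\bar a+z_0,\bar b+z_1]$. By the choice of $\delta$, the pair $(y,v)\circ\tau^{-1}$ is a process for (P) within radius $R$. So the reference trajectory is a minimizer in the sense of Theorem 5.3, with $\rho=NR'$. The Lipschitz hypothesis of that theorem follows from (H3), compactness and Theorem 5.2.

We obtain $\lambda_0$ and costates $(q_0,q_1,p,\pi)$ for which (W$_{R''}$) holds. Here $\pi=0$, because neither $F$ nor the endpoint data depend on $\zeta$. The transversality conditions are $q_0(\bar b)=q_1(\bar a)=0$ and

$$\big(q_0(\bar a),\,p(\bar a),\,-q_1(\bar b),\,-p(\bar b)\big)\in\lambda_0\partial^Ll+N^L_E. \tag{10}$$

We next make the adjoint inclusion explicit. By (MF), the chain rule for normals to constraint sets [19, Corollary 10.50] applies to the graph of $F$. If $(\omega_z,\omega_y,0;q,p,0)$ is a limiting normal at the reference point, then

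$$(\omega_z,\omega_y,0)\in\partial^L_{z,y,v}\Big\{-(z_0\dot\theta_0+z_1\dot\theta_1)\langle p,f(\tau,y,v)\rangle-\mathcal L(\tau,y,v,p,\lambda,\gamma)\Big\}$$

for some $\lambda$ and some $\gamma\geq0$ with $\langle\gamma,g\rangle=0$.

The first term in braces is strictly differentiable at $z=0$. The second has jointly continuous derivatives in $(y,v)$ and is Lipschitz in $\tau$. In particular $D_u\mathcal L=0$. Since (MF) holds on the compact set $\Gamma$, this gives $|(\lambda,\gamma)|\leq C|p|$. Altogether,

$$D_u\mathcal L=0,\qquad\omega_y=-D_x\mathcal L,\qquad|\omega_{z_i}+\dot\theta_i\,e|\leq C\theta_i|p|, \tag{11}$$

with $C$ independent of $\delta$, $R'$, $R''$ and $N$.

For fixed $s$ and $p$, the set of $(\omega_z,\omega_y)$ satisfying (11) for some such $(\lambda,\gamma)$ is convex. It therefore contains $(\dot q,\dot p)$. A measurable selection of $(\lambda,\gamma)$ gives a weak extremal. Integrating the last relation in (11), we get

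$$q_0(\bar a)=\int\dot\theta_0\,e\,ds+O(\delta\|p\|_\infty),\qquad-q_1(\bar b)=\int\dot\theta_1\,e\,ds+O(\delta\|p\|_\infty). \tag{12}$$

If $p\equiv0$, then $q\equiv0$ as well. So we may normalize by $\lambda_0+\|p\|_\infty=1$.

Let $\delta\to0$ and, if $R<\infty$, let $R''\to R$. Along a subsequence, $\lambda_0$ converges, $p$ converges uniformly, and $(\dot p,\lambda,\gamma)$ converges weakly* in $L^\infty$. The limit satisfies (ii) and (iii). It satisfies (i) by the normalization, the bound $|\dot p|\leq C|p|$ and Gronwall's inequality. Theorem 6.1 gives (iv).

The limiting Hamiltonian has essential one-sided limits at the endpoints. This follows from (H2) when $R<\infty$, and from (iv) when $R=\infty$. The Hamiltonians converge in $L^\infty$, and $-\dot\theta_0$ and $\dot\theta_1$ are probability densities concentrating at $\bar a$ and $\bar b$. So the two quantities in (12) tend to $-e(\bar a+)$ and $e(\bar b-)$. Passing to the limit in (10) gives (v). ∎

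## 9. CONCLUSIONS AND FUTURE WORK

For extremals with bounded control and multipliers, we have found how much smoothness in the control prevents a Hamiltonian with summable jumps from drifting. With equality constraints of full rank, the threshold is $m-m_h$ derivatives. It is one derivative less under the Mangasarian–Fromovitz and Weierstrass conditions, and at least one derivative is assumed throughout. The same method gives free time conditions with explicit multipliers under Lipschitz time dependence, for strong minima and for minima of constant radius. It also justifies the derivative array for bounded measurable solutions of smooth differential algebraic equations.

We have not treated the following cases:

(i) the borderline classes $C^{k-1,1}$, which lie between our theorems and our counterexamples;

(ii) data that are nonsmooth in the state or the control;

(iii) pure state constraints with measure multipliers, where the costate has bounded variation.

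Theorem 5.4 makes no reference to a time parameter, so it is also available for paths of bounded variation. It may therefore be useful in case (iii).
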